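# Convergence Rate of Curve Search Methods of Fixed Degree at Degenerate Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast a curve search method can approach a degenerate minimum when its curves are polynomials of a fixed degree $p$. Let the objective be real analytic, with a bounded level set whose stationary points are all global minimizers. On this set, a method using derivatives up to order $2p+1$ has error $O(k^{-(2p+1)})$ after $k$ iterations. If the minimizer is unique and the objective has growth order $m$, the error is $O(k^{-(2p+1)m/(m-4)})$ for $m>4$ and decreases linearly for $m=4$. We prove lower bounds, in the worst case over starting points and dimensions, for all methods of degree $p$ along whose steps the objective never increases. The first exponent is optimal for every $p$. The second is optimal for even $m\ge6$ when $p=1$ or $m\ge p+6$. On an explicit sextic in $n+1$ variables, such methods need degree at least $2^{n-2}$ for a uniform linear rate.

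## Keywords

Unconstrained Optimization, Curve Search Method, Degenerate Minimizer, Convergence Rate, Lower Bound

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in R^n. \tag{1}$$

We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $f^*=\min f$. A curve search method of degree $p$ generates iterates by

$$x_{k+1}=y_k(\alpha_k),\qquad y_k(\alpha)=x_k+\alpha b_1+\dots+\alpha^pb_p, \tag{2}$$

where the vectors $b_j$ are chosen anew at each iteration and $g_k^Tb_1<0$. The case $p=1$ is line search.

Xu, Tang and Shi [1] gave a general convergence theory for curve searches, tested curves of degrees two and three, and suggested that curves may often outperform lines. Their rate theorem assumes a positive definite Hessian at the solution and yields the same conclusion for lines and curves. This leaves a natural question: when the Hessian is singular, what does each additional degree buy?

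Jarre [2] proved that piecewise linear descent paths on Nesterov's Chebyshev-Rosenbrock function need exponentially many segments. We borrow his idea of bounding all descent paths, however they are computed. Brooks [3] studied higher-order corrections in narrow curved valleys by experiments and a heuristic model. Donnini, Lapucci and Mansueto [4] obtained an $O(\epsilon^{-2})$ complexity bound for parabolic searches, which is also the bound for steepest descent.

At degenerate minimizers, Davis, Drusvyatskiy and Jiang [5] showed that an adaptive gradient method converges nearly linearly under fourth-order growth. Regularized Taylor methods converge linearly once their order is large enough in terms of the Łojasiewicz exponent (see [6]). Neither kind of method requires $f$ to decrease along the step. We know of no published result giving the best rate for search curves of a prescribed degree.

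We prove that, on a bounded level set of an analytic function containing no stationary points other than global minimizers, degree $p$ always achieves the rate $k^{-(2p+1)}$. If $f$ also grows at least like $\|x-x^*\|^m$ with $m>4$, the rate improves to

$$k^{-(2p+1)m/(m-4)}. \tag{3}$$

For steps along which $f$ never increases, and in the worst case over starting points and dimensions, the exponent in (3) is optimal for even $m\ge 6$ when $p=1$ or $m\ge p+6$. For the remaining even $m\ge6$, the factor $2p+1$ cannot be raised beyond $2p+2$. Thus the degree multiplies the exponent, but the threshold $m=4$ for uniform linear convergence is the same for every degree. The obstruction is a singular valley that requires a degree exponential in the dimension.

Section 2 describes the method. Section 3 constructs descent curves leading to the minimizers, and Section 4 derives the rates from them. Section 5 proves the lower bounds, and Section 6 concludes.

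## 2. Curve Search Method

We use the following assumptions.

**(H1).** The function $f$ is real analytic on $R^n$ and attains its minimum. For some $\Delta>0$, the set $\Omega=\{x\mid f(x)\le f^*+\Delta\}$ is bounded and all its stationary points are global minimizers.

**(H2).** There are $x^*$, $m\ge4$ and $c>0$ such that $f(x)-f^*\ge c\|x-x^*\|^m$ on $\Omega$.

An analytic function has finitely many critical values on a compact set, so the last requirement of (H1) can always be met by decreasing $\Delta$. From now on $f^*=0$.

We write $A\lesssim B$ for $A\le CB$, where $C$ does not depend on the point, the iteration or the scale $r$ used below. We write $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. The oscillation $\operatorname{osc}$ is the maximum minus the minimum. We repeatedly use the equivalence of norms on polynomials of bounded degree. In particular, on a unit interval containing $0$, the maximum modulus is comparable to the largest coefficient, and the oscillation is comparable to the largest nonconstant coefficient.

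**Definition 2.1.** A *descent arc of degree $p$* is a polynomial curve $y:[0,1]\to R^n$ of degree at most $p$ along which $f$ is nonincreasing.

**Definition 2.2.** The best uniform error after $k$ descent arcs is

$$E_p(k)=\sup_{x_0\in\Omega}\ \inf\{f(x)\mid x\text{ is reached from }x_0\text{ by }k\text{ consecutive descent arcs of degree }p\}.$$

Let $\phi(\alpha)=f(y_k(\alpha))$, $0<\sigma<1/2$ and $\sigma<\beta<1$. We consider five rules for $\alpha_k>0$, labelled as in [1].

**(a) Exact Rule.** The step $\alpha_k$ minimizes $\phi$ on $(0,\infty)$.

**(b) Approximate Exact Rule.** The step $\alpha_k$ is the first positive zero of $\phi'$.

**(e) Goldstein Rule.** $(1-\sigma)\alpha_k\phi'(0)\le\phi(\alpha_k)-\phi(0)\le\sigma\alpha_k\phi'(0)$.

**(f) Strong Wolfe Rule.** $\phi(\alpha_k)-\phi(0)\le\sigma\alpha_k\phi'(0)$ and $|\phi'(\alpha_k)|\le\beta|\phi'(0)|$.

**(g) Wolfe Rule.** $\phi(\alpha_k)-\phi(0)\le\sigma\alpha_k\phi'(0)$ and $\phi'(\alpha_k)\ge\beta\phi'(0)$.

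These steps exist because $\phi'(0)<0$ and a nonconstant polynomial curve eventually leaves $\Omega$.

**Remark 1.** Rule (b) always produces a descent arc. The first $\alpha$ with $\phi'(\alpha)=\beta\phi'(0)$ satisfies (f) and (g) and also produces a descent arc. Hence a lower bound on $E_p$ applies to every method (2) under rule (b), and to every guarantee that covers all Wolfe steps. The curves may use any information about $f$. Such a bound does not apply to steps that pass over a ridge, as rule (a) may.

Fix $\nu$ with $\max\{\beta,1-\sigma\}<\nu<1$. Let $Q_x$ be the Taylor polynomial of $f$ of order $2p+1$ at $x$, and let $M$ satisfy

$$\|\nabla f(z)-\nabla Q_x(z)\|\le M\|z-x\|^{2p+1},\qquad x\in\Omega,\ \|z-x\|\le1.$$

For the curve (2), put $|b|=\sum_jj\|b_j\|$.

**Algorithm (A).**

Step 0. Take $x_0\in\Omega$ and $k=0$.

Step 1. Stop if $g_k=0$.

Step 2. Choose $b_1,\dots,b_p$ to minimize $g_k^Tb_1$ subject to $|b|\le1$ and

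$$(Q_{x_k}\circ y_k)'(\alpha)+M|b|^{2p+2}\le\nu g_k^Tb_1,\qquad 0\le\alpha\le1. \tag{4}$$

Step 3. Find $\alpha_k$ by any of the five rules, put $x_{k+1}=y_k(\alpha_k)$, increase $k$ and return to Step 1.

The feasible set in Step 2 is compact and contains $b=0$. The algorithm does not use $f^*$, $x^*$ or $m$, and its curves need not satisfy the gradient-relatedness conditions of [1]. We count iterations only, and make no claim about the cost of Step 2.

**Lemma 2.1.** Assume (H1). Suppose that some curve of the form (2) through $x_k\in\Omega$ satisfies

$$\phi'(0)=-G<0,\qquad |\phi'(\alpha)-\phi'(0)|\lesssim\alpha G\ \text{ on }[0,1],\qquad |b|^{2p+2}\lesssim G\lesssim1. \tag{5}$$

Then Algorithm (A) gives $f_k-f_{k+1}\gtrsim G$.

**Proof.** If $|b|\le1$, the derivatives of $f\circ y_k$ and $Q_{x_k}\circ y_k$ differ by at most $M|b|^{2p+2}$ on $[0,1]$. Replace $\alpha$ by $\epsilon\alpha$ in the given curve. For a sufficiently small constant $\epsilon$, the new coefficients have norm at most $1$, and the left side of (4) is at most

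$$-\epsilon G+C\epsilon^2G+2M\epsilon^{2p+2}|b|^{2p+2}\le-\nu\epsilon G.$$

The new curve is therefore feasible. So the curve selected in Step 2 has $\phi'(0)\le-\epsilon G$, and by (4) it has $\phi'(\alpha)\le\nu\phi'(0)$ on $[0,1]$.

Rules (a) and (b) now give $\phi(\alpha_k)\le\phi(1)\le\phi(0)+\nu\phi'(0)$. By the choice of $\nu$, rules (e), (f) and (g) force $\alpha_k>1$. In every case $f_k-f_{k+1}\ge\sigma\epsilon G$. □

## 3. Descent Curves to the Minimizers

We first join every point of low value to a minimizer by one descent arc, whose degree may be large. The tool is Hironaka's resolution of singularities, in the form stated by Atiyah [7]. It is used in a similar way to prove Łojasiewicz inequalities [8].

**Lemma 3.1** ([7]). Let $f\not\equiv0$ be real analytic near a point. There are a neighborhood $V$ of the point, an analytic manifold $\tilde V$ and a proper analytic map $\pi:\tilde V\to V$ that is an isomorphism over $V\setminus f^{-1}(0)$. Each point of $\tilde V$ is the center of a coordinate system in which $f(\pi(z))=u(z)\prod_iz_i^{a_i}$, with $u$ analytic and nonvanishing and with integers $a_i\ge0$.

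**Lemma 3.2.** Assume (H1). There are $K\ge3$ and $\delta_0>0$ with the following property. If $0<\delta=f(x)\le\delta_0$, there are a polynomial curve $\Gamma$ of degree at most $K$, a number $\tau\in(0,1]$ and an integer $a\in[2,K]$ such that $\Gamma(1)=x$, $f(\Gamma(0))=0$ and, on $[0,1]$,

$$(f\circ\Gamma)'(t)\asymp\delta t^{a-1},\qquad \|\Gamma^{(l)}(t)\|\lesssim\tau^l\quad(l\ge1),\qquad \tau^K\lesssim\delta. \tag{6}$$

**Proof.** Cover the compact set $f^{-1}(0)$ by the interiors of finitely many closed balls $B$, each inside a neighborhood given by Lemma 3.1. Cover each compact set $\pi^{-1}(B\cap f^{-1}(0))$ by finitely many small open coordinate cubes centered in it, with closures inside the charts.

On the rest of $\pi^{-1}(B)$, the function $f\circ\pi$ is bounded away from zero. So is $f$ outside the balls. Hence, for small $\delta_0$, we have $x=\pi(z)$ with $z$ in one of the cubes. The exponents $a_i$ are even because $f\ge0$, and they are not all zero.

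Let $K-1$ be the largest value of $\sum_ia_i$ over the cubes. Among the indices with $a_j>0$, choose $j$ minimizing $|z_j|$. Put $\tau=|z_j|$ and $a=a_j$. Then $\tau^{K-1}\lesssim\delta$, so $\tau$ is small when $\delta_0$ is small. The curve $\psi(t)=\pi(z_1,\dots,tz_j,\dots,z_n)$ satisfies

$$\|\psi^{(l)}\|\lesssim\tau^l\quad(1\le l\le K),\qquad (f\circ\psi)'(t)=\delta t^{a-1}(a+O(\tau)).$$

Let $\psi_0$ be its Taylor polynomial of degree $K-1$ at $0$, and define

$$\Gamma(t)=\psi_0(t)+t^K(\psi(1)-\psi_0(1)).$$

This curve has the same endpoints as $\psi$, and its coefficient of $t^l$ is $O(\tau^l)$. Moreover, $\Gamma-\psi=O(\tau^Kt^K)$ and $\Gamma'-\psi'=O(\tau^Kt^{K-1})$. Therefore

$$(f\circ\Gamma)'-(f\circ\psi)'=O(\tau^Kt^{K-1})=O(\tau\delta t^{a-1}),$$

which proves (6) for small $\delta_0$. □

## 4. Convergence Rate

We next replace an initial piece of this arc by a curve of degree $p$. A linear change of variables, which preserves degrees, takes account of the growth order. It separates the kernel and range of the Hessian, as in [5].

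**Lemma 4.1.** Assume (H1) and (H2), with $x^*=0$. Write $x=(u,w)$, where $u$ lies in the kernel of $\nabla^2f(0)$ and $w$ in its range. For small $\delta>0$, put $r=\delta^{1/m}$ and

$$F(u,w)=r^{-4}f(ru,r^2w).$$

Then the set $\{F\le\delta/r^4\}$ is bounded uniformly in $\delta$. On every fixed ball, the derivatives of $F$ up to order three are uniformly bounded for small $\delta$.

**Proof.** Since $f\ge0$, its Taylor series has no cubic term in $u$ alone. Every monomial $u^iw^j$ that occurs thus has $|i|+2|j|\ge4$, which gives the derivative bounds.

Also, $f$ is a positive definite quadratic form in $w$ plus $O(\|w\|\|x\|^2+\|u\|^4)$. Hence $\|w\|^2\lesssim f+\|u\|^4$ near $0$. On $\{f\le\delta\}$, (H2) gives $\|u\|\lesssim r$, and then $\|w\|\lesssim\sqrt\delta+r^2\lesssim r^2$. □

**Theorem 4.1.** Assume (H1), and let $p\ge1$. Algorithm (A) satisfies the following bounds, uniformly over $x_0\in\Omega$ and over the steps allowed by the five rules.

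1. In all cases, $f_k\lesssim k^{-(2p+1)}$.
2. If (H2) holds with $m>4$, then $f_k\lesssim k^{-(2p+1)m/(m-4)}$.
3. If (H2) holds with $m=4$, then $f_{k+1}\le(1-c)f_k$ for some $c>0$.

**Proof.** Put $\kappa=1/(2p+1)$ in case 1, and $\kappa=(1-4/m)/(2p+1)$ otherwise. It suffices to prove

$$f_k-f_{k+1}\ge cf_k^{1+\kappa}, \tag{7}$$

since for $\kappa>0$ this implies $f_{k+1}^{-\kappa}\ge f_k^{-\kappa}+c\kappa$ until termination.

Let $\delta=f_k$, and fix a sufficiently small $\delta_0\le1$. If $\delta\ge\delta_0$, the line $x_k-\alpha g_k$ satisfies (5) with $G=\|g_k\|^2\gtrsim1$, and (7) follows.

Suppose that $\delta<\delta_0$. In case 1, set $r=1$ and $F=f$. In the other cases, use Lemma 4.1. Thus $F=r^{-4}f\circ P$ for an invertible linear map $P$ with $\|P\|\le r\le1$. Put

$$d=\delta/r^4,\qquad h=d^{1/(2p+1)}=\delta^\kappa\le1,$$

$$Y(s)=P^{-1}\Gamma(1-s),\qquad q(s)=\nabla F(Y(s)),\qquad 0\le s\le1,$$

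where $\Gamma$ is given by Lemma 3.2 for $x=x_k$. The polynomial curve $Y$ lies in $\{F\le d\}$, so it and its derivatives are uniformly bounded.

Since $F\ge0$ and its derivatives are bounded, a gradient step of small constant size shows that $\|\nabla F\|^2\lesssim F$ on this set. Thus $\|q\|\lesssim\sqrt d$. By (6) and the chain rule, the $K$-th derivatives of $q$ and $F\circ Y$ are $O(r^{-4}\tau^K)=O(d)$. The interpolation inequality $\|v^{(l)}\|_\infty\lesssim\|v\|_\infty+\|v^{(K)}\|_\infty$ for $l<K$, together with (6), gives

$$\|q'\|\lesssim\sqrt d,\qquad |(F\circ Y)''|\lesssim d,\qquad -(F\circ Y)'(0)\asymp d. \tag{8}$$

*Large gradient: $\|q(0)\|^2\ge dh$.* The line $P(Y(0)-\alpha q(0))$ has

$$G=r^4\|q(0)\|^2\ge\delta h,\qquad |\phi''|\lesssim G,\qquad |b|\le r\|q(0)\|.$$

It satisfies (5), because $2p+2\ge4$.

*Small gradient: $\|q(0)\|^2<dh$.* Let $y$ be the Taylor polynomial of $Y$ of degree $p$ at $0$, and let $e=y-Y$. Then $e=O(s^{p+1})$ and $e'=O(s^p)$. Since $q'=\nabla^2F(Y)Y'$, we have

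$$(F\circ y)'-(F\circ Y)'=\nabla F(y)^Te'+e^Tq'+O(\|e\|^2).$$

By (8), the modulus of this difference is at most a constant times

$$\|q(0)\|s^p+\sqrt d\,s^{p+1}+s^{2p+1}.$$

Here $d=h^{2p+1}$ and $\|q(0)\|<h^{p+1}$. At $s=h\alpha$, with $0\le\alpha\le1$, the difference is therefore $O(d\alpha)$. By (8) again, the curve $Py(h\alpha)$ satisfies (5), with $G\asymp r^4h^{2p+2}=\delta h$ and $|b|\lesssim rh$.

In both cases Lemma 2.1 gives (7). □

Taking rule (b), we obtain the same rates for $E_p(k)$.

## 5. Lower Bounds

### 5.1. Lines

**Theorem 5.1.** Let $m\ge6$ be even, $f(z)=(z_2-z_1^2)^2+z_1^m$ and $\Delta=1$. Then $E_1(k)\asymp k^{-3m/(m-4)}$.

**Proof.** Assumptions (H1) and (H2) hold, so Theorem 4.1 gives the upper bound.

Start at $(r,r^2)$. A descent path reaching the level $(r/2)^m$ must reach $z_1=r/2$, and we stop it when it first does. On its $l$-th segment, let $h_l$ be the oscillation of $z_1$ and $D_l$ the decrease of $f$. Then $\sum h_l\ge r/2$ and $\sum D_l\le r^m$.

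On this segment, $(z_2-z_1^2)^2$ is a polynomial of degree at most four whose coefficient of $t^4$ is $h_l^4$. Its oscillation is at most $D_l+mr^{m-1}h_l$. Hence

$$h_l^4\lesssim D_l+r^{m-1}h_l.$$

For a large constant $C_1$, the segments with $h_l\ge C_1r^{(m-1)/3}$ therefore contribute at most $r/4$ to $\sum h_l$. The number of other segments is $\gtrsim r^{-(m-4)/3}$. Taking $r=ck^{-3/(m-4)}$ with $c$ small gives $E_1(k)\ge(r/2)^m$. □

### 5.2. A Singular Valley

Let $n\ge3$, let $m\ge6$ be even, and let $0<\mu\le1/100$. On $R^{n+1}$ define

$$f(z)=\mu^2z_0^m+\sum_{i=1}^{n-1}(z_i^2-z_0z_{i+1})^2+(z_n-z_0^2)^2. \tag{9}$$

Each summand is weighted homogeneous for the weights $\omega_0=1$ and $\omega_i=1+2^{i-n}$, $i\ge1$. By Euler's identity, the origin is the only stationary point. The inequalities

$$\mu^2z_0^m\le f,\qquad |z_n|\le z_0^2+\sqrt f,\qquad z_i^2\le|z_0z_{i+1}|+\sqrt f$$

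show that (H1) and (H2) hold with $\Delta=1$. In the rest of this section, the constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n,m,p$.

For small $r>0$, put $z_i=r^{\omega_i}Z_i$ and $A=r^{m/2-2}$. Then

$$f=r^4\left(\mu^2A^2Z_0^m+\|W\|^2\right), \tag{10}$$

where

$$W_i=\rho_i(Z_i^2-Z_0Z_{i+1}),\quad \rho_i=r^{2^{i+1-n}}\quad(1\le i<n),\qquad W_n=Z_n-Z_0^2.$$

The weights $\rho_i$ decrease with $i$, and $\rho_{n-2}=r^{1/2}$, $\rho_{n-1}=r$. Write $S_i=Z_i/Z_0$ and $S=S_1$. We have

$$S_i^2-S_{i+1}=\frac{W_i}{\rho_iZ_0^2}\quad(i<n),\qquad S_n-Z_0=\frac{W_n}{Z_0}. \tag{11}$$

Start at $Z=(1,\dots,1)$, where $f=\mu^2r^m$. A chain of descent arcs that reduces $f$ by a factor $2^m$ must reach $Z_0=1/2$. We call the chain up to the first such point a *crossing*. As in Theorem 5.1, if for some $s>0$ and all small $r$ every crossing has $\gtrsim r^{-s}$ arcs, then

$$E_p(k)\ge ck^{-m/s}\quad\text{for some }c>0\text{ and all }k\ge1. \tag{12}$$

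On a crossing, $1/2\le Z_0\le1$ and $\|W\|\le\mu A\le r/100$. By (11), $|S_n-Z_0|\le0.02$ and $|S_i^2-S_{i+1}|\le0.04$. Continuity and downward induction give $0.6\le S_i\le1.1$ for $i<n$. With $N=2^{n-2}$, (11) also gives

$$S_{n-1}=S^N+O(r^{1/2}). \tag{13}$$

We have $S=1$ at the start and $S_{n-1}^2\le0.56$ at the end. If $h_l$ is the oscillation of $S$ on the $l$-th arc, it follows that

$$\sum_lh_l\ge c_0>0 \tag{14}$$

for small $r$, with $c_0$ depending only on $n$.

**Theorem 5.2.** For the function (9), and in particular for the sextic with $m=6$, the following hold.

1. If $p<2^{n-2}$, then $E_p(k)\ge ck^{-C}$ for some $c,C>0$.
2. If $p\ge2^n$, then $E_p(1)=0$.

**Proof.** Consider triples $(Z_0,Z_1,Z_{n-1})$ of polynomials of degree at most $p$ with $1/2\le Z_0\le1$ and $|Z_1|,|Z_{n-1}|\le2$ on $[0,1]$. They form a compact semialgebraic set. On it, the functions

$$\Phi=\max_{[0,1]}|S_{n-1}-S^N|,\qquad \Psi=\operatorname{osc}S$$

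are continuous and semialgebraic.

Let $p<N$. If $\Phi=0$, the rational function $S^N$ has degree at most $p$, so $S$ is constant and $\Psi=0$. For continuous semialgebraic functions on a compact semialgebraic set, this inclusion of zero sets implies $\Psi\lesssim\Phi^\gamma$ for some $\gamma>0$ (Łojasiewicz's inequality, [9], Corollary 2.6.7). By (13), each arc of a crossing has $h_l\lesssim r^{\gamma/2}$. Now (14) and (12) prove part 1.

For part 2, take any point $z$ and the curve with coordinates $t^{2^{n-1}\omega_i}z_i$. It is a polynomial curve of degree at most $2^n$. Along it, $f$ is a sum of nonnegative multiples of positive powers of $t$. Running from $t=1$ to $t=0$ gives a descent arc to the origin. □

### 5.3. The Optimal Exponent

Let $n\ge p+2$, and put $\lambda=\rho_p=r^{2^{p+1-n}}$. The exponent of $r$ in $\lambda$ tends to zero as $n$ grows. Define

$$\mathcal D=\{Z\mid 1/4\le Z_0\le2,\ \ 1/2\le S\le2,\ \ \|W\|\le r\}.$$

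This set contains every crossing, and by (11) it is bounded uniformly in $r$. We write $[v]_j$ for the coefficient of $t^j$ in a power series $v$.

**Lemma 5.1.** Let $Z(t)$ be a polynomial curve of degree at most $p$. Suppose that it lies in $\mathcal D$, with $\|W\|\le a\le r$, on a unit interval containing $0$. Put $H=|S'(0)|$. Then

$$\lambda H^{p+1}\lesssim a. \tag{15}$$

Suppose further that $H>0$, and that $\theta=a/(\lambda H^p)$ satisfies $\theta\lesssim1$ and $a/r\lesssim\theta^{p-1}$. Then

$$\|[Z]_j\|\lesssim H\theta^{j-1}+a/r,\qquad 1\le j\le p. \tag{16}$$

**Proof.** We work modulo $t^{p+2}$ and apply $O(\cdot)$ to each coefficient. The coefficients of $Z$ and $1/Z_0$ are bounded, and those of $W$ are $O(a)$. From (11),

$$Z_i=Z_0S^{2^{i-1}}+O(a/\lambda),\qquad 1\le i\le p+1, \tag{17}$$

$$Z=\chi(S)+O(a/r), \tag{18}$$

where $\chi$ is the fixed polynomial map with $\chi_i(S)=S^{2^{n-1}\omega_i}$.

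Write

$$U=S-S(0)=\pm H(t+v_2t^2+\cdots).$$

The Wronskian of the $p+2$ functions $1,S,S^2,S^4,\dots,S^{2^p}$ of $S$ is a nonzero constant times a power of $S$. Hence each $U^l$, $l\le p+1$, is a linear combination of them modulo $U^{p+2}$, with bounded coefficients. Multiply this relation by $Z_0$ and use (17). Since every $Z_i$ has degree at most $p$, we obtain

$$[Z_0U^l]_{p+1}=O(a/\lambda),\qquad l\le p+1. \tag{19}$$

The case $l=p+1$ is (15). In particular, $H\lesssim\theta$.

We show by induction that $|v_j|\lesssim\theta^{j-1}$ for $2\le j\le p$. If this holds below $j$, then (18) gives

$$|[Z_0]_i|\lesssim H\theta^{i-1}+a/r\lesssim\theta^i,\qquad 1\le i<j.$$

For $l=p+2-j$, the left side of (19) is therefore $\pm H^l\big(lZ_0(0)v_j+O(\theta^{j-1})\big)$. Thus

$$|v_j|\lesssim\theta^{j-1}+\theta H^{j-2}\lesssim\theta^{j-1}.$$

Substitution in (18) proves (16). □

Inequality (15) uses only the width of the valley. An arc might still travel far by staying on the wall at nearly constant height. The next lemma limits this possibility. Its proof uses the classical Newton polygon idea of selecting a dominant coefficient.

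**Lemma 5.2.** Let $p\ge2$ and $m\ge p+6$. Choose $n$ sufficiently large, then $\mu$ sufficiently small, and then $r$ sufficiently small. If an arc of a crossing has $h=\operatorname{osc}S$ with $\lambda h^{p+1/2}\ge A$, then on that arc

$$\operatorname{osc}\|W\|^2\gtrsim\lambda^2h^{2p+2}. \tag{20}$$

**Proof.** Note that $A\le r^{(p+2)/2}\le r^2$. By the mean value theorem, we may shift the parameter so that $|S'(0)|\ge h$. Replacing $h$ by $|S'(0)|$ preserves the inequality assumed and strengthens the conclusion, so we make this replacement.

Write $W(Z(t))=\sum_{j=0}^{2p}w_jt^j$ and $c_j=2^{j^2}\|w_j\|$, with $w_j=0$ for other indices. All $c_j$ are $O(\mu A)$. Define

$$T=\inf\{R\ge1\mid \max_{j\ge1}c_jR^j\ge\|w_0\|\}\in[1,\infty].$$

We first extend the arc. For every finite $R\in[1,T]$, we have $\|W\|\lesssim\mu A=o(r)$ on $[0,R]$. The curve stays in $\mathcal D$ on this interval. Indeed, rescale the part before a first exit to a unit interval, and apply (15) at each of its points. This shows that $S$ changes by $o(1)$. By (18), so does $Z_0$, and no exit is possible. Now (15) gives $\lambda(hR)^{p+1}\lesssim A$, so $T$ is finite.

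Choose $J\ge1$ maximizing $c_jT^j$. By the definition of $T$, it maximizes this expression over all $j\ge0$. Consequently $\|w_{J-l}\|\|w_{J+l}\|\le4^{-l^2}\|w_J\|^2$, and

$$\big[\|W\|^2\big]_{2J}\ge\|w_J\|^2\Big(1-2\sum_{l\ge1}4^{-l^2}\Big)\ge\tfrac13\|w_J\|^2.$$

Put

$$a=\max_{[0,T]}\|W\|,\qquad H=hT,\qquad \Lambda=\frac{a}{\lambda H^{p+1}},\qquad \theta=\Lambda H,\qquad i=J-p-1.$$

Then $a\asymp\|w_J\|T^J$ and $a\lesssim\mu A$. Applying (15) to $Z(Tt)$ gives $\Lambda\gtrsim1$. On the original arc we therefore have

$$\operatorname{osc}\|W\|^2\gtrsim a^2T^{-2J}=\lambda^2h^{2p+2}(\Lambda/T^i)^2.$$

This proves (20) if $i\le0$ or $\Lambda\ge T^i$. It remains to exclude the case $i\ge1$ and $\Lambda<T^i$.

From $a\lesssim A\le\lambda h^{p+1/2}$ we get

$$\Lambda T^{p+1}\lesssim h^{-1/2},\qquad \theta T^p\lesssim h^{1/2}. \tag{21}$$

Also, for large $n$,

$$H^2\lesssim\lambda^{-1}A^{2/(p+1)}\le\lambda^{-1}r^{1+1/(p+1)}=o(r). \tag{22}$$

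We claim that

$$H\theta^i=o(r). \tag{23}$$

If $i\ge2$, then $\theta^i\lesssim h\le H$ by (21), and (22) applies. If $i=1$, then $\Lambda<T$, and (21) gives $\Lambda^{p+2}\lesssim h^{-1/2}\le A^{-1/(2p+1)}$. Hence

$$H\theta=\Lambda H^2\lesssim\lambda^{-1}A^{\frac2{p+1}-\frac1{(p+2)(2p+1)}}\le\lambda^{-1}r^{1+\frac1{p+1}-\frac1{4p+2}},$$

which is $o(r)$ for large $n$. This proves (23).

By (21) and (22), we have $\theta\lesssim1$ and $a/r\lesssim\Lambda H^{p-1}\lesssim\theta^{p-1}$. Thus (16) holds for $Z(Tt)$. The map $W$ is quadratic with bounded coefficients. Its coefficient of order $J=p+1+i$ along this curve involves only products of two coefficients of $Z(Tt)$, with indices between $i+1$ and $p$ summing to $J$. It follows that

$$a\lesssim H^2\theta^{p+i-1}+\frac arH\theta^i+\frac{a^2}{r^2}.$$

Dividing by $a=\lambda\theta H^p$ gives

$$1\lesssim\lambda^{-1}\Lambda^{p-2}\theta^i+\frac{H\theta^i}{r}+\frac a{r^2}.$$

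The first term is at most $\lambda^{-1}(\theta T^{p-2})^i\lesssim\lambda^{-1}h^{1/2}$, which is $o(1)$ for large $n$ by (22). The second is $o(1)$ by (23). The third is $O(\mu)$. This is a contradiction for small $\mu$ and $r$. □

**Theorem 5.3.** Let $p\ge2$, let $m\ge6$ be even, and let $\eta>0$. For sufficiently large $n$ and then sufficiently small $\mu$, the polynomial (9) satisfies, for some $c>0$ and all $k\ge1$,

$$E_p(k)\ge c\,k^{-\frac{(2p+1)m}{m-4}-\eta}\qquad\text{if }m\ge p+6, \tag{24}$$

$$E_p(k)\ge c\,k^{-\frac{(2p+2)m}{m-4}-\eta}\qquad\text{in all cases.} \tag{25}$$

**Proof.** By (15), every arc of a crossing has $h_l\lesssim(A/\lambda)^{1/(p+1)}$. By (14), we may apply (12) with

$$s=\frac{m-4-2^{p+2-n}}{2p+2}.$$

For large $n$ this gives (25).

Now let $m\ge p+6$. Call an arc *long* if

$$h_l\ge h_*=C_1(A/\lambda)^{2/(2p+1)},$$

where $C_1\ge1$ is a large constant. On a long arc, $A/r\le A^{1/2}\le h_l$, so (18) gives $\operatorname{osc}Z_0\lesssim h_l$. Let $D_l$ be the decrease of $r^{-4}f$ on the arc. By Lemma 5.2 and (10),

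$$C_1^{2p+1}A^2h_l\le\lambda^2h_l^{2p+2}\lesssim\operatorname{osc}\|W\|^2\lesssim D_l+A^2h_l.$$

Since $\sum D_l\le A^2$, the long arcs contribute at most $c_0/2$ to (14) when $C_1$ is large. The number of other arcs is then at least $c_0/(2h_*)$. Thus (12) applies with

$$s=\frac{m-4-2^{p+2-n}}{2p+1},$$

and (24) follows for large $n$. □

**Corollary 5.1.** For every $p\ge1$ and $\eta>0$, there is a polynomial satisfying (H1), with a single stationary point, for which $E_p(k)\ge ck^{-(2p+1)-\eta}$ with $c>0$.

**Proof.** Take $m$ large in Theorem 5.1 if $p=1$, and in (24) if $p\ge2$. □

## 6. Conclusions

Under (H1), the best exponent that descent arcs of degree $p$ can guarantee for all analytic objectives is $2p+1$. It is three for lines, five for parabolas and seven for cubics. With growth order $m$, the best exponent over all dimensions is $(2p+1)m/(m-4)$ for even $m\ge6$, provided that $p=1$ or $m\ge p+6$. Algorithm (A) attains these rates without knowing $m$. Lines already give linear convergence at growth order four, whereas at order six a uniform linear rate can require exponential degree.

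The lower bounds use one fixed objective, but the starting point depends on $k$, and steps over ridges are not covered. For $p\ge2$ and even $m$ with $6\le m<p+6$, we have only placed the best exponent between $(2p+1)m/(m-4)$ and $(2p+2)m/(m-4)$. Closing this gap, and finding curves with the same rates that are cheap to compute, are left for future research.

## References

[1] Xu, Z., Tang, Y. and Shi, Z.-J. (2016) Global Convergence of Curve Search Methods for Unconstrained Optimization. *Applied Mathematics*, **7**, 721-735.

[2] Jarre, F. (2013) On Nesterov's Smooth Chebyshev-Rosenbrock Function. *Optimization Methods and Software*, **28**, 478-484.

[3] Brooks, S. (2023) Higher-Order Corrections to Optimisers Based on Newton's Method. arXiv:2307.03820.

[4] Donnini, F., Lapucci, M. and Mansueto, P. (2025) Efficient Globalization of Heavy-Ball Type Methods for Unconstrained Optimization Based on Curve Searches. arXiv:2505.19705.

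[5] Davis, D., Drusvyatskiy, D. and Jiang, L. (2024) Gradient Descent with Adaptive Stepsize Converges (Nearly) Linearly under Fourth-Order Growth. arXiv:2409.19791.

[6] Necoara, I. and Lupu, D. (2020) A Systematic Approach to General Higher-Order Majorization-Minimization Algorithms for (Non)convex Optimization. arXiv:2010.13893.

[7] Atiyah, M.F. (1970) Resolution of Singularities and Division of Distributions. *Communications on Pure and Applied Mathematics*, **23**, 145-150.

[8] Feehan, P.M.N. (2019) Resolution of Singularities and Geometric Proofs of the Łojasiewicz Inequalities. *Geometry & Topology*, **23**, 3273-3313.

[9] Bochnak, J., Coste, M. and Roy, M.-F. (1998) Real Algebraic Geometry. Springer, Berlin.
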